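# Tight Bounds on the Value of Informing in Multi-Agent Maximum Coverage Problems with Non-Increasing Utility Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Telling the agents of a distributed system about its state can raise or lower the welfare of their equilibria. For maximum coverage problems with marginal contribution utilities and $m$ public signals, Ferguson, Paccagnan, and Marden showed that informing multiplies the welfare of the worst pure equilibrium by at most $2m$. This was the one bound of their main theorem not shown to be tight. We show that the tight factor is $m+1$ for every $m\ge2$, and we determine which pairs of best-case and worst-case factors can occur together. We then treat every nonnegative, non-increasing utility rule. For each $m\ge 2$, with the number of agents unrestricted, the infimum and supremum of both factors equal the values of explicit infinite linear programs. These values do not change if each agent receives her own private signal from an alphabet of size $m$. We solve the programs in closed form in several cases.

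## I. Introduction

A common way to control a large system is to give each component a local objective and let the components settle at an equilibrium. In maximum coverage problems, agents choose sets of resources and the system earns the value of everything covered. There, the effect of the local objectives on equilibrium welfare has been studied in detail [2]–[5]. When the resource values are random, the operator must also decide what to tell the agents about them.

Ferguson, Paccagnan, and Marden [1] studied this decision in the framework of Bayesian persuasion [6]. Their *value-of-informing* is the ratio of equilibrium welfare with a signal to equilibrium welfare without one. It is written $\mathrm{VoI}^+$ for the best pure equilibria and $\mathrm{VoI}^-$ for the worst. For marginal contribution utilities and $m$ public signals, their main theorem gives
$$1\le \mathrm{VoI}^+\le m,\qquad 1/2\le \mathrm{VoI}^-\le 2m,$$
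and shows that the first three bounds are tight. For other utility rules they give bounds in terms of the prices of anarchy and stability, and note that these need not be tight.

We know of no later improvement of these bounds. The nearest related results concern different comparisons. Alon et al. [7] compare agents who know only their own types with agents who know all types. Fujii [8] compares equilibria of Bayesian games with submodular welfare to the optimum under complete information.

In this work, we replace $2m$ by the tight bound $m+1$ and find the exact set of attainable pairs $(\mathrm{VoI}^+,\mathrm{VoI}^-)$ under marginal contribution. We then characterize all four extreme values for every nonnegative, non-increasing rule. Throughout, equilibria are pure, $m\ge2$, and the number of agents is unrestricted. The bounds hold for private and randomized signals, while the matching instances use only the public, deterministic policies of [1].

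The main difficulty is that the value-of-informing compares two extreme equilibria. A matching instance must contain a prescribed equilibrium in one game, and must also control *every* equilibrium of another game with the same action sets. We draw on several existing ideas. Classifying resources by their use in two profiles comes from the linear programs for the price of anarchy in [4], [5]. Using a maximizer of the potential is standard for the price of stability [9], [10]. To control all equilibria we adapt spatial coupling from coding theory [11], in particular the shift argument of Yedla et al. [12]. Related selection effects in games appear in [13], [14].

## II. Problem Formulation

### A. Maximum Coverage Problem

There are finitely many agents $i\in N$ and finitely many resources $r\in\mathcal R$, with values $v_r\ge0$. Agent $i$ chooses an action $a_i\in\mathcal A_i\subseteq 2^{\mathcal R}$. For an allocation $a=(a_i)_{i\in N}$, let $|a|_r$ count the agents that cover $r$. The welfare is
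$$W(a;v)=\sum_{r:\,|a|_r\ge1}v_r .$$

### B. Distributed Decision Making

A *utility rule* is a non-increasing function $f:\{1,2,\dots\}\to[0,1]$, normalized so that $f(1)=1$. We set $f(0)=0$ for notational convenience. Agent $i$ receives
$$U_i(a;v)=\sum_{r\in a_i}v_rf(|a|_r).$$
With $F(\ell)=f(1)+\dots+f(\ell)$ and $F(0)=0$, the function $\Phi(a;v)=\sum_r v_rF(|a|_r)$ is an exact potential [15]. That is, a unilateral deviation changes $\Phi$ and the deviator's utility by the same amount.

### C. Uncertainty and Information Signaling

The vector $v$ is random with finite support. An *$m$-message policy* sends each agent $i$ a signal $\sigma_i\in[m]=\{1,\dots,m\}$. The joint law of $(v,\sigma)$ is arbitrary and known to all agents.

The policies of [1] are the *partition policies*. The support of $v$ is split into $m$ cells, and every agent is told the cell that contains $v$. Publicly announcing a state $k\in[m]$ that determines $v$ can always be written in this form: add a resource that belongs to no action and has value $k$ in state $k$.

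A strategy is a map $\alpha_i:[m]\to\mathcal A_i$, and we identify actions with constant strategies. Let $\overline W,\overline U_i,\overline\Phi$ denote expectations over $(v,\sigma)$. An *uninformed equilibrium* is an allocation at which no agent can raise $\overline U_i$ by changing her action. An *informed equilibrium* is a strategy profile at which no agent can raise $\overline U_i$ by changing her strategy.

Maximizing $\overline\Phi$ over allocations, or over strategy profiles, gives an equilibrium of the corresponding kind. Under a public signal, an informed equilibrium consists of one Nash equilibrium for each signal, with the conditional mean values [1, Lemma 1].

Let $Q^-$ and $Q^+$ be the least and greatest expected welfare of an uninformed equilibrium. Define $I^-$ and $I^+$ in the same way for informed equilibria. Then
$$\mathrm{VoI}^+=I^+/Q^+,\qquad \mathrm{VoI}^-=I^-/Q^- .$$
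We assume that some action contains a resource of positive mean value, which implies $Q^->0$. Both ratios equal $1$ when $m=1$, so we take $m\ge2$.

## III. Main Results

Section III-A gives the exact joint range of the two ratios under marginal contribution. Section III-B characterizes their extreme values for every utility rule. Section III-C derives closed forms and returns to the trade-off observed in [1].

### A. Marginal Contribution

The marginal contribution rule is $f^{\rm mc}(\ell)=\mathbf 1[\ell=1]$. For this rule, $\Phi=W$.

**Theorem 1.** *Let $m\ge2$. Under $f^{\rm mc}$, every instance with an $m$-message policy satisfies*
$$1\le \mathrm{VoI}^+\le m,\qquad \tfrac12\mathrm{VoI}^+\le \mathrm{VoI}^-\le\min\{2\,\mathrm{VoI}^+,\ m+1\}. \tag{1}$$
*Conversely, every pair of numbers satisfying (1) is attained by an instance with a partition policy of $m$ cells. The pair $(m,m+1)$ is attained with two agents.*

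The bound $2m$ multiplies a factor $m$, for adapting to the state, by a factor $2$, for escaping a poor equilibrium. Theorem 1 shows that the two gains cannot be fully combined. The reason is that an uninformed equilibrium remains an approximate equilibrium after the agents are informed.

**Lemma 1.** *For any utility rule, uninformed equilibrium $a$, agent $i$, and strategy $\alpha_i$,*
$$\overline U_i(\alpha_i,a_{-i})\le m\,\overline U_i(a).$$

*Proof.* Utilities are nonnegative, so $\overline U_i(\alpha_i,a_{-i})\le\sum_{k=1}^m\overline U_i(\alpha_i(k),a_{-i})$. Each term is the payoff of a constant deviation, and hence is at most $\overline U_i(a)$. ∎

*Proof of Theorem 1.* *Bounds.* Under $f^{\rm mc}$, any allocations $a,b$ satisfy
$$W(b;v)\le W(a;v)+\sum_iU_i(b_i,a_{-i};v),\qquad \sum_iU_i(a;v)\le W(a;v). \tag{2}$$
Taking expectations and using the equilibrium conditions gives Vetta's bounds [16], $Q^+\le2Q^-$ and $I^+\le2I^-$. Hence $\frac12\mathrm{VoI}^+\le\mathrm{VoI}^-\le2\mathrm{VoI}^+$.

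For an uninformed equilibrium $a$ and any strategy profile $\alpha$, (2) and Lemma 1 give $\overline W(\alpha)\le(m+1)\overline W(a)$. Hence $\mathrm{VoI}^-\le m+1$.

Since $\Phi=W$, the numbers $Q^+$ and $I^+$ are the maxima of $\overline W$ over allocations and over strategy profiles. Thus $I^+\ge Q^+$. Every resource that $\alpha$ ever covers is covered by one of the $m$ allocations $(\alpha_i(k))_{i\in N}$. Thus $I^+\le mQ^+$.

*Vertices.* The region (1) is a pentagon, and we realize each vertex with two agents. A uniform state $k\in[m]$ is announced publicly. A resource with superscript $k$ has value zero outside state $k$. Every resource has mean value $1$, except that the resources $r_i^k$ in (c) and (d) have mean value $m$. A star collects all superscripts, as in $c^*=\{c^1,\dots,c^m\}$. An action written with $k$ is available for each $k\in[m]$.

| | Actions | $(Q^-,Q^+,I^-,I^+)$ | $(\mathrm{VoI}^+,\mathrm{VoI}^-)$ |
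|---|---|---|---|
| (a) | agent 1: $r^*$, $\{c^k\}$; agent 2: $c^*$, $\emptyset$ | $(2m,\,2m,\,m,\,2m)$ | $(1,\frac12)$ |
| (b) | agent 1: $\{r^k\}$, $\{c^k\}$; agent 2: $\{c^k\}$ | $(2,\,2,\,m,\,2m)$ | $(m,\frac m2)$ |
| (c) | agent $i$: $c_i^*$, $\{r_i^k,c_{3-i}^k\}$ | $(2m,\,2m+2,\,2m(m+1),\,2m(m+1))$ | $(m,m+1)$ |
| (d) | agent $i$: $c_i^*$, $\{r_i^k\}\cup c_{3-i}^*$ | $(2m,\,4m,\,2m(m+1),\,2m(m+1))$ | $(\frac{m+1}2,m+1)$ |
| (e) | agent $i$: $\{c^{3-i}\}$, $\{r^i,c^i\}$ | $(2,\,4,\,4,\,4)$ | $(1,2)$ |

The entries $Q^+$ and $I^+$ are optimal welfares and can be read off directly. We check the other entries.

- In (a), $r^*$ is strictly dominant for the uninformed agent 1, and agent 2 then chooses $c^*$. In (b), the uninformed agents choose distinct resources at every equilibrium.
- In state $k$, the allocation $(\{c^k\},\emptyset)$ is an equilibrium of (a), and $(\{c^k\},\{c^{k'}\})$ with $k'\ne k$ is an equilibrium of (b). Each earns half of the optimum, the least that (2) allows.
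- In (c), (d) and (e), the first listed actions form an uninformed equilibrium, and no allocation has lower expected welfare.
- In (c) and (d), the action containing $r_i^k$ is strictly dominant in state $k$. In (e), agent $i$ strictly prefers $\{r^i,c^i\}$ in state $i$. So $I^-=I^+$ in all three cases.

*The whole pentagon.* Take a disjoint union of rescaled instances that share the same state. The quadruple of the union is the corresponding nonnegative combination of quadruples, so every nonzero such combination is attained. Consecutive vertices share the following linear relations.

- (a) and (b): $Q^-=Q^+$ and $I^+=2I^-$.
- (b) and (c): $I^+=mQ^+$.
- (c) and (d): $I^-=(m+1)Q^-$.
- (d) and (e): $Q^+=2Q^-$ and $I^-=I^+$.
- (e) and (a): $I^+=Q^+$.

Combinations of two consecutive instances therefore stay on the edge between them, and by continuity they cover it. For fixed $\xi\in[1,m]$, the nonzero combinations with $I^+=\xi Q^+$ form a convex set on which $I^-/Q^-$ is continuous. So the vertical segment between the two boundary points with $\mathrm{VoI}^+=\xi$ is attained as well. ∎

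### B. General Utility Rules

A *type* is a nonzero triple $\tau=(j,x,y)$ of nonnegative integers. It describes a resource used by $j$ agents only when uninformed, by $x$ agents in both cases, and by $y$ agents only when informed. Write $J=j+x$, $Y=x+y$ and $d=j+x+y$.

A *weighting* is a nonzero, finitely supported family $\theta=(\theta_\tau)$ of nonnegative numbers. Define
$$A(\theta)=\sum_{\tau:\,J\ge1}\theta_\tau,\qquad B(\theta)=\sum_{\tau:\,Y\ge1}\theta_\tau .$$
For $s,t\ge0$ with $s+t\le1$, define the polynomial
$$\phi(s,t)=\sum_\tau\theta_\tau\,\mathbb E\,F\big(\mathrm{Bin}(j,s)+\mathrm{Bin}(x,s+t)+\mathrm{Bin}(y,t)\big),$$
where the binomial variables are independent. Let
$$g_0(t)=\phi(1-t,\,t/m)-\phi(1,0),\qquad g_1(t)=\phi(t,\,1-t)-\phi(0,1).$$
Differentiating at zero gives
$$S_0:=-m\,g_0'(0)=\sum_\tau\theta_\tau\big[mJf(J)-xf(J)-yf(J+1)\big],$$
$$S_1:=-g_1'(0)=\sum_\tau\theta_\tau\big[Yf(Y)-xf(Y)-jf(Y+1)\big].$$
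The two feasible sets are
$$\Theta_0=\{\theta:\ g_0\le0\text{ on }[0,1],\ S_1\ge0\},\qquad \Theta_1=\{\theta:\ g_1\le0\text{ on }[0,1],\ S_0\ge0\}.$$
Since $g_0(0)=g_1(0)=0$, both $S_0$ and $S_1$ are nonnegative on either set. The inequality $S_0\ge0$ also forces $A>0$.

**Theorem 2.** *Fix $m\ge2$ and a nonnegative, non-increasing rule $f$ with $f(1)=1$. Over all instances with any number of agents and an $m$-message policy,*
$$\inf\mathrm{VoI}^+=\inf_{\Theta_1}\frac BA,\qquad \sup\mathrm{VoI}^+=\sup_{\Theta_0}\frac BA,$$
$$\inf\mathrm{VoI}^-=\inf_{\Theta_0}\frac BA,\qquad \sup\mathrm{VoI}^-=\sup_{\Theta_1}\frac BA .$$
*The same four equalities hold over instances with a partition policy of $m$ cells. The suprema may be infinite.*

After normalizing $A=1$, each right side is a linear program in $\theta$. It has countably many variables and a one-parameter family of constraints. The theorem also shows that private signals do not widen the range of either ratio, even though they allow $m^{|N|}$ signal profiles.

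The proof uses two lemmas. The first turns an instance into a weighting, and the second turns a weighting into an instance.

**Lemma 2.** *Given an allocation $a$ and a strategy profile $\alpha$, let $\theta_\tau$ be the expected total value of the resources that have type $\tau$ with respect to $a$ and $(\alpha_i(\sigma_i))_{i\in N}$. Then $A=\overline W(a)$ and $B=\overline W(\alpha)$. Moreover:*

1. *if $a$ is an uninformed equilibrium, then $S_0\ge0$;*
2. *if $\alpha$ is an informed equilibrium, then $S_1\ge0$;*
3. *if $\alpha$ maximizes $\overline\Phi$ over strategy profiles, then $g_1\le0$;*
4. *if $a$ maximizes $\overline\Phi$ over allocations, then $g_0\le0$.*

*Proof.* Summing resource by resource gives the formulas for $A$ and $B$, and also
$$S_0=\sum_i\big[m\overline U_i(a)-\overline U_i(\alpha_i,a_{-i})\big],\qquad S_1=\sum_i\big[\overline U_i(\alpha)-\overline U_i(a_i,\alpha_{-i})\big].$$
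Claim 1 follows from Lemma 1, and claim 2 from the definition of equilibrium.

Suppose each agent plays $a_i$ with probability $s$, plays $\alpha_i(\sigma_i)$ with probability $t$, and otherwise covers nothing. If these choices are independent of each other and of $(v,\sigma)$, the expected potential is $\phi(s,t)$. In particular, $\phi(t,1-t)$ is an average of $\overline\Phi$ over strategy profiles. This proves claim 3.

For claim 4, let each agent independently keep $a_i$ with probability $1-t$. Otherwise she draws a uniform guess $k_i\in[m]$ and plays $\alpha_i(k_i)$. This random allocation is independent of $(v,\sigma)$, so its expected potential is at most $\overline\Phi(a)=\phi(1,0)$. Now remove every agent who made a guess $k_i\ne\sigma_i$. The potential cannot increase, since $f\ge0$. Given $(v,\sigma)$, each agent independently makes a correct guess with probability $t/m$. The remaining expected potential is therefore $\phi(1-t,t/m)$. ∎

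**Lemma 3.** *Let $m\ge2$, $\theta\in\Theta_0\cup\Theta_1$ and $\delta>0$. There is an instance with a partition policy of $m$ cells such that:*

1. *some uninformed equilibrium has expected welfare within $\delta$ of $A(\theta)$, and all of them do if $\theta\in\Theta_0$;*
2. *some informed equilibrium has expected welfare within $\delta$ of $B(\theta)$, and all of them do if $\theta\in\Theta_1$.*

*Proof.* We arrange the agents in a long chain of layers. The first layer has a dominant action that depends on what it is told. The constraint on $g_0$ or $g_1$ will force almost the whole chain to follow it.

*Step 1: making the constraints strict.* View a type as $d$ slots that are occupied independently. The first $j$ are occupied with probability $s$, the next $x$ with probability $s+t$, and the last $y$ with probability $t$. The expectation of $F(\text{number occupied})$ is multilinear in the $d$ occupation probabilities. Its first partial derivatives are expectations of values of $f$, so they are nonnegative. Its mixed second derivatives are expectations of differences $f(\ell+2)-f(\ell+1)$ with $\ell\ge0$, so they are nonpositive. Hence $\phi$ is non-decreasing in each argument and concave in $t$.

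Let $\Delta$ be the set of probability vectors on $\{0,\dots,m\}$, with vertices $e_0,\dots,e_m$. Define polynomials
$$h_k(u)=\phi(u(0),u(k))\quad(k\in[m]),\qquad h_0=\frac1m\sum_{k=1}^mh_k .$$
For $k'\ne k$, consider $\nabla h_k(e_k)\cdot(e_{k'}-e_k)$. It equals $g_0'(0)$ if $k=0$, equals $g_1'(0)$ if $k'=0$, and equals $-\partial_t\phi(0,1)$ otherwise. In each case it is nonpositive.

Call $k$ *selected* if $k=0$ and $\theta\in\Theta_0$, or if $k\ge1$ and $\theta\in\Theta_1$. For selected $k$, the vertex $e_k$ maximizes $h_k$ on $\Delta$. Indeed, concavity in the first case and monotonicity in the second give
$$h_0(u)\le\phi\Big(u(0),\frac{1-u(0)}m\Big)\le\phi(1,0),\qquad h_k(u)\le\phi\big(u(0),1-u(0)\big)\le\phi(0,1).$$

Put $\eta=\delta/6$. Add $2\eta$ to $\theta_{(1,0,0)}$ and $3\eta$ to $\theta_{(0,0,1)}$, which changes $A$ and $B$ by at most $\delta/2$. Since $m\ge2$, each $h_k$ gains a linear function whose $k$th coefficient exceeds all the others by at least $\eta/2$. For the new weighting, which we use from now on,
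$$\nabla h_k(e_k)\cdot(e_{k'}-e_k)\le-\eta/2\qquad(k'\ne k), \tag{3}$$
$$h_k(e_k)-h_k(u)\ge\tfrac\eta2\,(1-u(k))\qquad(k\text{ selected},\ u\in\Delta). \tag{4}$$
Constants in $O(\cdot)$ below depend only on $\theta$, $f$, $m$ and $\eta$.

*Step 2: the instance.* Take a large integer $D$, and set $L=D^3$, $\varepsilon=D^{-2}$ and $q=D^4$. There are layers $\lambda=0,\dots,L$, each with $q$ agents numbered $1,\dots,q$. For $0\le p\le L$, define a distribution on the layers $0,\dots,p$ by
$$K_p(0)=(1-\varepsilon)^p,\qquad K_p(\lambda)=\varepsilon(1-\varepsilon)^{p-\lambda}\quad(1\le\lambda\le p).$$
Set $K_p(\lambda)=0$ for $\lambda>p$, and let
$$\omega_p=\frac{2(L+1-p)}{L(L+1)}\quad(p\in[L]),\qquad \kappa_\lambda=\sum_{p=1}^L\omega_pK_p(\lambda).$$
Then $\sum_p\omega_p=\sum_\lambda\kappa_\lambda=1$, every $\kappa_\lambda$ is positive, and $\kappa_0\le2/(L\varepsilon)=2/D$.

For each $p\in[L]$ and each $\tau$ with $\theta_\tau>0$, assign agents to the $d$ slots at random as follows. Draw their layers independently from $K_p$, and independently draw their numbers uniformly from $[q]$ without replacement. For each possible outcome, create an *ordinary site* with these slot holders. Its weight is $\omega_p\theta_\tau$ times the probability of the outcome. The ordinary sites of type $\tau$ thus have total weight $\theta_\tau$.

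Let $M=\sum_\tau\theta_\tau d$. Each agent of layer $0$ also holds two private sites. One has type $(1,0,0)$ and weight $6M\kappa_0/q$. The other has type $(0,0,1)$ and weight $9M\kappa_0/q$. Together, the private sites have weight $O(1/D)$.

A uniform state $k\in[m]$ is announced publicly. Each site gives $m$ resources, called its copies. Copy $k$ is worth the site's weight in state $k$ and zero in the other states. Every agent has $m+1$ actions:

- action $0$ covers all copies of each site in which she holds one of the first $J$ slots;
- action $k\in[m]$ covers copy $k$ of each site in which she holds one of the last $Y$ slots.

For $k\in[m]$, *game $k$* is the deterministic game in state $k$. *Game $0$* is the uninformed game.

*Step 3: utilities.* The ordinary sites of an agent in layer $0$ have total weight $M\kappa_0/q$. In game $k$, her private sites favor action $k$ over every other action by at least $\frac32M\kappa_0/q$. Thus action $k$ is strictly dominant for her in game $k$, for every $k\in\{0,\dots,m\}$.

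Given an allocation, let $\zeta_\lambda\in\Delta$ be the empirical distribution of actions in layer $\lambda$, and let $u_p=\sum_\lambda K_p(\lambda)\zeta_\lambda$. Then
$$u_0=\zeta_0,\qquad u_p=(1-\varepsilon)u_{p-1}+\varepsilon\zeta_p . \tag{5}$$
In game $k$, an agent of layer $\lambda\ge1$ who plays or switches to action $k'$ receives
$$\frac1q\sum_{p=1}^L\omega_pK_p(\lambda)\big[\partial_{k'}h_k(u_p)+O(1/q)\big]. \tag{6}$$

To see this, note that she holds a given slot in the draw for $(p,\tau)$ with probability $K_p(\lambda)/q$. Given this event, the law of the other holders is within total variation distance $d^2/q$ of the law obtained by drawing numbers with replacement. Under the latter law, their actions are independent with distribution $u_p$.

For $k\ge1$, the other slots are then occupied in copy $k$ as in Step 1, with $s=u_p(0)$ and $t=u_p(k)$. Her expected payoff per unit weight, if she covers that copy, is $\mathbb E f(1+\text{number of other occupied slots})$. Summing over the first $J$ slots and over types, with weights $\theta_\tau$, gives $\partial_s\phi$. Summing over the last $Y$ slots gives $\partial_t\phi$. Actions other than $0$ and $k$ pay nothing. This proves (6) for $k\ge1$, and averaging over states proves it for $k=0$.

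*Step 4: the prescribed equilibria.* If everyone plays action $k$, then $u_p=e_k$ for all $p$. By (3) and (6), this allocation is an equilibrium of game $k$ once $D$ is large. Its welfare is $A+O(1/D)$ for $k=0$, and $B+O(1/D)$ for $k\ge1$.

*Step 5: all other equilibria.* Let $k$ be selected, write $h=h_k$, and take any equilibrium of game $k$. By Step 3, $u_0=\zeta_0=e_k$.

No agent of layer $\lambda\ge1$ gains by switching to an action drawn from $\zeta_{\lambda-1}$. Averaging this condition over the layer and using (6) gives
$$\sum_{p=1}^L\omega_pK_p(\lambda)\,\nabla h(u_p)\cdot(\zeta_{\lambda-1}-\zeta_\lambda)\le O(\kappa_\lambda/q).$$
We have $K_p(\lambda)=K_{p-1}(\lambda-1)$ for $\lambda\ge2$, and $K_p(0)+K_p(1)=K_{p-1}(0)$. Therefore $\sum_{\lambda\ge1}K_p(\lambda)(\zeta_{\lambda-1}-\zeta_\lambda)=u_{p-1}-u_p$. Summing over layers yields
$$\sum_{p=1}^L\omega_p\,\nabla h(u_p)\cdot(u_{p-1}-u_p)\le O(1/q).$$
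By (5), $\|u_{p-1}-u_p\|_1\le2\varepsilon$. Taylor's theorem now gives
$$\sum_{p=1}^L\omega_p\,[h(u_{p-1})-h(u_p)]\le O(1/q+\varepsilon^2)=O(D^{-4}). \tag{7}$$
By summation by parts, the left side of (7) equals the left side below, and (4) gives
$$\frac2{L(L+1)}\sum_{p=1}^L[h(e_k)-h(u_p)]\ \ge\ \frac\eta{2L}\sum_{p=1}^L\omega_p\,(1-u_p(k)).$$
Since $L=D^3$, it follows that $\sum_p\omega_p(1-u_p(k))=O(1/D)$.

In the draw for $(p,\tau)$, the holder of any given slot plays an action other than $k$ with probability exactly $1-u_p(k)$. By a union bound, the ordinary sites with at least one such holder have total weight at most $M\sum_p\omega_p(1-u_p(k))=O(1/D)$. All other sites contribute the same welfare as in Step 4. So every equilibrium of game $k$ has welfare within $O(1/D)$ of the prescribed one. Taking $D$ large, and averaging over $k\in[m]$ for informed equilibria, proves both claims. ∎

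*Proof of Theorem 2.* Let $a$ maximize $\overline\Phi$ over allocations, so that $Q^-\le\overline W(a)\le Q^+$. By Lemma 2, pairing $a$ with any informed equilibrium gives a weighting in $\Theta_0$. Therefore
$$\mathrm{VoI}^+\le\frac{I^+}{\overline W(a)}\le\sup_{\Theta_0}\frac BA,\qquad \mathrm{VoI}^-\ge\frac{I^-}{\overline W(a)}\ge\inf_{\Theta_0}\frac BA .$$
Next let $\alpha$ maximize $\overline\Phi$ over strategy profiles, so that $I^-\le\overline W(\alpha)\le I^+$. Pairing $\alpha$ with any uninformed equilibrium gives a weighting in $\Theta_1$. Therefore
$$\mathrm{VoI}^-\le\frac{\overline W(\alpha)}{Q^-}\le\sup_{\Theta_1}\frac BA,\qquad \mathrm{VoI}^+\ge\frac{\overline W(\alpha)}{Q^+}\ge\inf_{\Theta_1}\frac BA .$$

Conversely, for $\theta\in\Theta_0$ and $0<\delta<A$, Lemma 3 gives a partition instance with
$$\mathrm{VoI}^+\ge\frac{B-\delta}{A+\delta},\qquad \mathrm{VoI}^-\le\frac{B+\delta}{A-\delta}.$$
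For $\theta\in\Theta_1$, it gives the same inequalities with $\mathrm{VoI}^+$ and $\mathrm{VoI}^-$ exchanged. Letting $\delta\to0$ completes the proof. ∎

### C. Closed Forms and the Optimistic/Pessimistic Trade-Off

In this section, infima and suprema of $\mathrm{VoI}^\pm$ are taken as in Theorem 2. For $m\ge1$, define
$$\chi_m(f)=\sup_{\ell\ge1}\{m\ell f(\ell)-f(\ell+1)\},\qquad f_m(\ell)=\frac1{e^{1/m}-1}\sum_{i\ge0}\frac{m^{-i-1}}{\ell(\ell+1)\cdots(\ell+i)} .$$
The function $f_m$ is a utility rule, and for all $\ell\ge1$ it satisfies
$$m\ell f_m(\ell)-f_m(\ell+1)=\frac1{e^{1/m}-1}. \tag{8}$$
The rule $f_1$ is Gairing's rule [2] in the limit of many agents. The number $1/(1+\chi_1(f))$ is the known price-of-anarchy bound [2], [3], [5]. For partition policies, the lower bound in (9) below therefore already follows from [1, Theorem 2].

**Proposition 1.** *For every utility rule $f$ and every $m\ge2$,*
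$$\frac1{1+\chi_1(f)}\le\mathrm{VoI}^\pm\le1+\chi_m(f). \tag{9}$$

1. *If $\chi_m(f)$ is attained at some $\ell$ with $\ell f(2)\le m$, then $\sup\mathrm{VoI}^-=1+\chi_m(f)$.*
2. *If $\chi_1(f)$ is attained at some $\ell$ with $\ell f(2)\le m$, then $\inf\mathrm{VoI}^-=1/(1+\chi_1(f))$.*
3. *Every utility rule has $\sup\mathrm{VoI}^-\ge m+\frac12$. The rule $f_m$ has*
$$\sup\mathrm{VoI}^-=\frac1{1-e^{-1/m}}\le m+\frac12+\frac1{12m}.$$

The last claim shows how little utility design can do to limit the loss from leaving agents uninformed. It can lower the factor $m+1$ of Theorem 1 by almost $1/2$, but by no more than $1/2$.

*Proof.* We check $B+S_0\le(1+\chi_m)A$ one type at a time. If $J=0$, the left side is $1-y\le0$. If $J,Y\ge1$, use $xf(J)+yf(J+1)\ge f(J+1)$. If $Y=0$, use $f(J+1)\le1$. Exchanging the roles of $J$ and $Y$, with $1$ in place of $m$, gives $A+S_1\le(1+\chi_1)B$. Theorem 2 now gives (9).

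For tightness we use two families of weightings.

- $\theta^\uparrow_\ell$ puts weight $1$ on $(\ell,0,1)$ and weight $z=m\ell f(\ell)-f(\ell+1)$ on $(0,0,1)$. It has $S_0=0$ and $B/A=1+z$.
- $\theta^\downarrow_\ell$ puts weight $1$ on $(1,0,\ell)$ and weight $z=\ell f(\ell)-f(\ell+1)$ on $(1,0,0)$. It has $S_1=0$ and $B/A=1/(1+z)$.

Since $F(i)\le1+(i-1)f(2)$ for all $i\ge0$,
$$g_1(t)\le t\,[(\ell-1)f(2)-z]\ \text{ for }\theta^\uparrow_\ell,\qquad g_0(t)\le t\,[(\ell/m-1)f(2)-z]\ \text{ for }\theta^\downarrow_\ell .$$
In claim 1, $z=\chi_m\ge m-f(2)\ge(\ell-1)f(2)$, so $\theta^\uparrow_\ell\in\Theta_1$. In claim 2, $z=\chi_1\ge1-f(2)\ge(\ell/m-1)f(2)$, so $\theta^\downarrow_\ell\in\Theta_0$.

The same estimate shows that $\theta^\uparrow_1$ and $\theta^\uparrow_2$ lie in $\Theta_1$ for every rule. Hence
$$\sup\mathrm{VoI}^-\ge1+\max\{m-f(2),\,(2m-1)f(2)\}\ge m+\tfrac12 .$$
For $f_m$, apply (8) and claim 1 with $\ell=1$. The final inequality follows from $\coth w\le 1/w+w/3$ at $w=1/(2m)$. ∎

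We next consider two standard rules.

**Proposition 2.** *Let $m\ge2$. Under Gairing's limiting rule $f_1$,*
$$\inf\mathrm{VoI}^+=\inf\mathrm{VoI}^-=1-\frac1e,\qquad \sup\mathrm{VoI}^-=m+\frac1{e-1}.$$
*Under the equal-share rule $f(\ell)=1/\ell$,*
$$\inf\mathrm{VoI}^+=\frac12+\frac1{16m},\qquad \sup\mathrm{VoI}^+=(m+1)\Big(1-\frac1{(2m+1)(m+2)}\Big),$$
*and $\mathrm{VoI}^-$ lies between the same two numbers.*

For Gairing's rule, the uniform upper bound obtained from [1, Theorem 2] is $\frac e{e-1}m$. The example in [1] that approaches $1-1/e$ uses an unbounded number of signals, whereas two signals suffice here. For the equal-share rule, (9) gives the interval $[1/2,m+1]$, so neither bound in (9) is tight for every rule.

*Proof.* Differentiating $g_1$ for $\theta^\downarrow_\ell$ gives, with $Z\sim\mathrm{Bin}(\ell,1-t)$,
$$g_1'(t)=z-\mathbb E\big[Zf(Z)-f(Z+1)+(\ell-Z)f(Z+2)\big]. \tag{10}$$
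Thus $g_1\le0$ whenever the bracket is at least $z$ for every $Z\in\{0,\dots,\ell\}$. This weighting also has $S_0=m(1+z)-\ell f(2)$.

*Gairing's rule.* Let $\chi=1/(e-1)$, so that $\frac12<\chi<\frac35$. By (8), $\ell f_1(\ell)=\chi+f_1(\ell+1)$ for all $\ell\ge1$. Hence $\chi_1=\chi$ and $\chi_m=m-1+\chi$, and both are attained at $\ell=1$. Proposition 1 gives the claims on $\mathrm{VoI}^-$.

For $\theta^\downarrow_4$ we have $z=\chi$. The bracket in (10) is at least $\chi$ for $Z\ge1$, and it equals $3-4\chi>\chi$ for $Z=0$. Also $S_0=m(1+\chi)-4(1-\chi)>0$. So $\theta^\downarrow_4\in\Theta_1$, which together with (9) gives $\inf\mathrm{VoI}^+=1/(1+\chi)=1-1/e$.

*Equal share: bounds.* For integers $H\ge3$ and $J,Y\ge1$,
$$\frac{H(H+1)}2\cdot\frac Y{J+1}+\frac J{Y+1}\ge H. \tag{11}$$
For $Y=1$, the difference between the two sides is $\frac{(J-H)(J+1-H)}{2(J+1)}\ge0$, which vanishes for $J\in\{H-1,H\}$. For $Y\ge2$, the AM–GM inequality bounds the left side below by $2\sqrt{H(H+1)/3}-\frac13\ge H$.

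A unit weight on a type with $J,Y\ge1$ has $S_0\le m-\frac Y{J+1}$ and $S_1\le1-\frac J{Y+1}$, with equality when $x=0$. If $J=0$, then $(S_0,S_1)=(-Y,1)$. If $Y=0$, then $(S_0,S_1)=(m,-J)$. With $\nu=\frac1{(2m+1)(m+2)}$, it follows type by type that
$$B+(1+\nu)S_0+\nu S_1\le(m+1)(1-\nu)A, \tag{12}$$
$$B-\frac1{16m^2}S_0-\frac{4m+1}{8m}S_1\ge\Big(\frac12+\frac1{16m}\Big)A. \tag{13}$$
For $J,Y\ge1$, inequality (12) follows from (11) with $H=2m+2$, because $1+\nu=\nu H(H+1)/2$. Inequality (13) follows from (11) with $H=4m$ and with $J,Y$ exchanged. The cases $J=0$ and $Y=0$ follow by substitution, using $2m\nu\le1$. Since $S_0,S_1\ge0$ on both feasible sets, both ratios lie in the stated interval.

*Equal share: tightness of the upper bound.* For $\ell\in\{2m+1,2m+2\}$, the weighting $\theta^\uparrow_\ell$ gives equality in (12) and has $S_0=0$. Its value $S_1=m+1-\frac1{\ell+1}-\frac\ell2$ is positive for the first choice of $\ell$ and negative for the second. So a convex combination of the two has $S_0=S_1=0$ and the claimed ratio.

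It remains to show that $g_0\le0$ for both weightings. Let $T=1+t+\dots+t^{\ell-1}$. For the equal-share rule,
$$\mathbb Ef\big(1+\mathrm{Bin}(\ell,1-t)\big)=\frac{1+tT}{\ell+1},\qquad \ell\,\mathbb Ef\big(1+\mathrm{Bin}(\ell-1,1-t)\big)=T,$$
and $f(2+\mathrm{Bin}(\ell-1,1-t))\ge\frac1{\ell+1}$. Using $1+t\le T\le\ell$, we obtain
$$m\,g_0'(t)\le m-\frac1{\ell+1}+\frac{1+tT}{\ell+1}-(m-t)T-\frac{t\ell}{\ell+1}\le m-(m-t)(1+t)\le0 .$$
The combination therefore lies in $\Theta_0$.

*Equal share: tightness of the lower bound.* For $\ell\in\{4m-1,4m\}$, the weighting $\theta^\downarrow_\ell$ gives equality in (13) and has $S_1=0$. Its value $S_0=2m-\frac m{\ell+1}-\frac\ell2$ changes sign between the two choices. So a convex combination has $S_0=S_1=0$ and the claimed ratio.

Here $z=1-\frac1{\ell+1}$. The bracket in (10) equals $\ell/2-1\ge z$ at $Z=0$. For $Z\ge1$, it exceeds $z$ by
$$(\ell-Z)\Big[\frac1{Z+2}-\frac1{(Z+1)(\ell+1)}\Big]\ge0 .$$
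The combination therefore lies in $\Theta_1$. ∎

The trade-off in [1] was derived from lower bounds, namely the prices of stability and anarchy. Let $\mathrm{PoS}(f)$ and $\mathrm{PoA}(f)$ be the infima, over all deterministic coverage problems, of the ratio of best and of worst equilibrium welfare to optimal welfare. These lower bounds become exact as the number of messages grows.

**Proposition 3.** *For every utility rule $f$, as $m\to\infty$,*
$$\inf\mathrm{VoI}^+\to\mathrm{PoS}(f),\qquad \inf\mathrm{VoI}^-\to\mathrm{PoA}(f).$$

*Proof.* The informed game is itself a deterministic coverage game. Its resources are pairs of a resource and a realization of $(v,\sigma)$, with values weighted by probability. Its optimal welfare is at least $Q^+$. Hence $\mathrm{VoI}^+\ge\mathrm{PoS}(f)$ and $\mathrm{VoI}^-\ge\mathrm{PoA}(f)$.

Conversely, take a deterministic problem with an optimal allocation $a$. Let $b$ be a worst equilibrium, or respectively a maximizer of the potential. The weighting of $(a,b)$ in Lemma 2 has $S_1\ge0$, or respectively $g_1\le0$. Let $M=\sum_\tau\theta_\tau d$, so that $\partial_t\phi\le M$ and $\partial_s\phi\ge0$.

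Add weight $\eta>0$ to the type $(0,1,0)$. This leaves $g_1$ unchanged and gives $g_0(t)\le t\,[M/m-\eta(1-1/m)]$, which is nonpositive for large $m$. The new weighting then lies in $\Theta_0$, or respectively in $\Theta_1$. Its ratio is $(W(b;v)+\eta)/(W(a;v)+\eta)$. Apply Theorem 2, let $m\to\infty$ and then $\eta\to0$, and take the infimum over problems. ∎

## IV. Conclusion and Future Work

For pure equilibria and $m\ge2$ messages, we determined the joint range of the two values of informing under marginal contribution, including the tight worst-case bound $m+1$. For every nonnegative, non-increasing rule, we expressed the four extreme values as linear programs and showed that public partition policies approach all of them.

The construction for general rules uses many agents and actions that cover many resources. The extreme values for a fixed number of agents, or for single-resource actions, are not determined here. We also have no closed form for $\sup\mathrm{VoI}^+$ under Gairing's rule or for the extremes of $\mathrm{VoI}^-$ under equal sharing, although Theorem 2 characterizes them.
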